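# Common Random Numbers That Never Increase the Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Common random numbers (CRN) accelerate finite difference stochastic approximation, but they can also double the variance of a difference. We ask whether CRN can be implemented so that they are never worse than independent sampling, whatever the performance function. It is shown that this is possible for regular parametric families, with one simulator serving all parameter values, and that the rates $n^{-2/5}$ and $n^{-1/2}$ of the Kiefer–Wolfowitz algorithm are retained. For a smooth finite difference, the guarantee costs a factor $3/2$ in the second moment, and this constant is sharp. It is also shown that no general-purpose generation method can do the same: if such a method never increases the variance, then it gains almost nothing on some arbitrarily close pairs of distributions.

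**1. Introduction.** Let $\{P_\theta\}$ be a family of distributions on a Polish space, indexed by an interval $\Theta$. A *simulator* is a measurable map $X(\theta,\xi)$ with distribution $P_\theta$, where the random numbers $\xi$ do not depend on $\theta$. To minimize $J(\theta)=E[L(X(\theta,\xi))]$, the Kiefer–Wolfowitz (KW) algorithm takes steps $\theta_{n+1}=\theta_n-a_nh_n$ along finite differences

$$h=\frac{L(Y)-L(X)}{2\delta},\qquad X\sim P_{\theta-\delta},\quad Y\sim P_{\theta+\delta}. \tag{1}$$

The joint distribution of $X$ and $Y$ is ours to choose. CRN generates both from the same $\xi$, and is at least as good as independent sampling exactly when

$$Cov[L(X),L(Y)]\ge 0. \tag{2}$$

Dai (2015) showed that CRN raises the rate of the KW algorithm from $n^{-1/3}$ to $n^{-2/5}$ under rejection or composition, and to $n^{-1/2}$ under smooth inversion [see also L'Ecuyer and Perron (1994)]. He concluded that CRN is in general helpful. That conclusion concerns a fixed $L$ as $\delta\to0$. At a given $\delta$, (2) can fail:

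* For inversion, let $X(\theta,\xi)=\theta+\xi$ with $\xi$ normal, and let $L(x)=\cos(\pi x/(2\delta))$. The correlation is $-1$.
* For rejection, generate the uniform distributions on $\{1,2\}$ and $\{2,3\}$ from common uniform proposals on $\{1,2,3\}$. With $L(x)=x$, the correlation is $-1/3$.

Such failures have been known at least since Wright and Ramsay (1979). The standard guarantees against them assume monotonicity [Cambanis et al. (1976); Whitt (1976); Heidelberger and Iglehart (1979); Glasserman and Yao (1992)], which is hard to verify when $L$ is a complicated program. Sixta and Rosenthal (2026) study the related question of optimality for iterated random functions.

We place no structural assumption on $L$ and change the implementation instead. Call a pair $(X,Y)$ *safe* if (2) holds for every bounded measurable $L$. By truncation, it then holds for every square integrable $L$. Call a simulator *safe* if $(X(s,\xi),X(t,\xi))$ is safe for all $s,t\in\Theta$. Independent sampling is safe, so the question is whether safety is compatible with the acceleration. There are three main results.

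1. For a regular family, any implementation of (1) can be converted into a safe one with the same rate. In the smooth case the second moment grows by a factor arbitrarily close to $3/2$, and no smaller factor is possible (Theorems 2 and 3).
2. Regular families have safe simulators that attain the rates of rejection and of inversion (Theorems 4 and 5).
3. A method that accepts all smooth positive densities, one at a time, cannot be both safe and uniformly effective on close pairs (Theorem 6).

For equal marginals, it is classical that conditionally independent and identically distributed pairs satisfy (2) [e.g. Shaked (1977)]. The difficulty here is that the marginals differ. To our knowledge, the three results above are new.

Section 2 contains preliminaries and a guarantee for black-box simulators. Sections 3, 4 and 5 prove the three results in turn. Section 6 gives extensions and an example, and Section 7 is a summary.

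**2. Finite differences with random nodes.** We translate variance bounds into rates by the following form of Theorem 1 and Corollary 1 of Dai (2015). The projection does not affect his proof, since it cannot increase $|\theta_n-\theta^*|$.

LEMMA 1. *Assume that*

*(A1). the iterates are projected onto a compact interval that contains $\theta^*$ and lies in the interior of $\Theta$;*

*(A2). on that interval $(\theta-\theta^*)J'(\theta)\ge K_1(\theta-\theta^*)^2$ and $|J'(\theta)|\le K_2|\theta-\theta^*|$, with $K_1>0$;*

*(A3). given the past, $h_n$ has bias $O(\delta_n^2)$ and variance $O(\delta_n^\gamma)$ uniformly, where $\gamma\le0$.*

*If $a_n=a/n$ with $a>1/K_1$, and $\delta_n$ is proportional to $n^{-1/(4-\gamma)}$, then the root mean square error of $\theta_n$ is $O(n^{-2/(4-\gamma)})$.*

Thus $\gamma=-2,-1,0$ give the rates $n^{-1/3},n^{-2/5},n^{-1/2}$. Whenever we quote a rate, we assume (A1), (A2) and a bounded $J'''$.

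The next lemma gives one sufficient and one necessary condition for safety.

LEMMA 2. *(a) Let $Z,Z'$ be conditionally independent and identically distributed given a $\sigma$-field $\mathcal G$. If $(X,Y)$ equals $(Z,Z')$ or $(Z',Z)$, with the order chosen in any manner, then $(X,Y)$ is safe.*

*(b) If $(X,Y)$ is safe and $\Pr[Y\in A]=0$, then the event $\{X\in A\}$ is independent of $Y$.*

PROOF. (a) The sum and the product of $L(X)$ and $L(Y)$ do not depend on the order. Hence

$$E[L(X)L(Y)]=E\big[E[L(Z)|\mathcal G]^2\big]\ge\Big(\frac{E[L(X)]+E[L(Y)]}{2}\Big)^2\ge E[L(X)]\,E[L(Y)].$$

(b) For bounded $g$ and real $c$, apply (2) to $L=g+c1_A$. This gives

$$Cov[g(X),g(Y)]+c\,Cov[1_A(X),g(Y)]\ge0 .$$

Since $c$ is arbitrary, the second covariance vanishes. ∎

The idea in part (a) already gives a guarantee for black-box simulators, provided the two nodes of the finite difference may be random. Let $V(t,\xi)$ be any real simulation output with mean $J(t)$ and locally bounded second moment. Draw $T,T'$ independently and uniformly from $[\theta-3\delta,\theta+3\delta]$, and denote their ordered values by $T_-\le T_+$. Put

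$$\tilde h=\frac{V(T_+,\xi)-V(T_-,\xi)}{2\delta}.$$

Let $\tilde h_0$ be the same quotient with independent random numbers at the two nodes.

THEOREM 1. *The estimators $\tilde h$ and $\tilde h_0$ have the same mean, which is $J'(\theta)+O(\delta^2)$ if $J'''$ is bounded. For every $V$ and $\delta$,*

$$Var[\tilde h_0]-Var[\tilde h]=\frac{1}{2\delta^2}\,Var\big[E[V(T,\xi)|\xi]\big]\ge0. \tag{3}$$

*If $E[(V(s,\xi)-V(t,\xi))^2]\le C|s-t|^{2+\gamma}$ with $-2\le\gamma\le 0$, then $E[\tilde h^2]=O(\delta^\gamma)$. If $V$ has a mean square derivative $\dot V$ at $\theta$, then $E[\tilde h^2]\to\frac32E[\dot V^2]$.*

PROOF. We have $E[T_+-T_-]=2\delta$ and $E[(T_+-T_-)^2]=6\delta^2$. By symmetry, $E[(T_+-\theta)^2]=E[(T_--\theta)^2]$. The statements about the mean and the second moment follow, the former by Taylor's formula. The squared numerators do not depend on the order of the nodes. Their expectations therefore differ by

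$$2E[V(T,\xi)V(T',\xi)]-2E[V(T,\xi)]^2,$$

which gives (3). ∎

Random nodes alter the two distributions being compared. From now on, these distributions must be reproduced exactly.

**3. Safe coupling of two distributions.** The construction is simplest when $1/2\le dQ/dP\le2$. Then

$$R_t=(2-3t)P+(3t-1)Q,\qquad 0\le t\le1,$$

is a probability distribution. Simulate $R_t$ by any method, with the same $\xi$, at two independent uniform times. The earlier and later times have means $1/3$ and $2/3$, so the outputs have distributions $P$ and $Q$. They form a safe pair by Lemma 2(a).

The next theorem removes the bound on $dQ/dP$ and builds the required simulator from a given one.

THEOREM 2. *Let $X_0,\dots,X_N$ be jointly distributed, with marginal distributions $P_i$ and densities $p_i$ with respect to a measure $\mu$. Put*

$$\eta=\frac1{27N+18},\qquad B=\{\max_i|p_i-p_0|>\eta p_0\},\qquad\alpha=\max_iP_i(B).$$

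*There is a safe pair $X\sim P_0$, $Y\sim P_N$ such that, for every measurable $L$ with values in $[0,1]$,*

$$E[(L(Y)-L(X))^2]\le\frac{3N+1}{2}\sum_{i=1}^NE[(L(X_i)-L(X_{i-1}))^2]+C_N\alpha, \tag{4}$$

*where $C_N$ depends only on $N$.*

PROOF. Denote the sum in (4) by $\Sigma$. Suppose first that $|p_i-p_0|\le3\eta p_0$ everywhere. Let $k=3N+1$, and let $I_-\le I_+$ be the ordered values of two independent uniform draws from $\{1,\dots,k\}$. With $\lambda=3k/(k^2-1)$,

$$E[I_+-I_-]=\frac1\lambda,\qquad E[(I_+-I_-)^2]=\frac{k}{2\lambda},\qquad N\lambda=1-9\eta .$$

Put $c_j=\frac12+\lambda(j-\frac{k+1}2)$ and $R_j=P_0+c_j(P_N-P_0)$ for $1\le j\le k$. Since $|c_j|\le2$,

$$R_j\ge(1-6\eta)P_0\ge(1-9\eta)(1+3\eta)P_0\ge\lambda\sum_{i<N}P_i .$$

For $j<k$, take $\lambda$ times the sum of the distributions of the $N$ pairs $(X_{i-1},X_i)$, and add the nonnegative measure $R_j-\lambda\sum_{i<N}P_i$ on the diagonal. The result is a probability distribution with marginals $R_j$ and $R_j+\lambda(P_N-P_0)=R_{j+1}$.

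Let $Z_1,\dots,Z_k$ be a Markov chain with these distributions for consecutive pairs, independent of $I_\pm$. Set $X=Z_{I_-}$ and $Y=Z_{I_+}$. The marginals are correct because $E[c_{I_-}]=0$ and $E[c_{I_+}]=1$. The pair is safe by Lemma 2(a), conditioning on the chain. Each increment of $L(Z_j)$ has second moment $\lambda\Sigma$. By the triangle inequality in $L^2$,

$$E[(L(Y)-L(X))^2]\le E[(I_+-I_-)^2]\,\lambda\Sigma=\tfrac k2\Sigma .$$

Now consider the general case. If $\alpha>\eta$, an independent pair satisfies (4) with $C_N=1/\eta$. Otherwise, whenever $X_i\in B$, replace it by a fresh draw from $P_i(\cdot|B^c)$. The new variables have distributions $P_i(\cdot|B^c)$, and $\Sigma$ increases by at most $2N\alpha$. Their densities relative to $P_0(\cdot|B^c)$ lie between $(1-\eta)^2$ and $(1+\eta)/(1-\eta)$. The first part therefore applies and gives a safe pair $(X',Y')$.

With probability $P_0(B)$, replace $X'$ by a fresh draw from $P_0(\cdot|B)$. Independently, with probability $P_N(B)$, replace $Y'$ by a fresh draw from $P_N(\cdot|B)$. This restores the marginals and adds at most $2\alpha$ to the second moment. It multiplies every covariance by $P_0(B^c)P_N(B^c)$, so the pair remains safe. ∎

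Let $f(\theta,x)$ be the density of $P_\theta$. Given any simulator, apply Theorem 2 to $X_i=X(\theta-\delta+2\delta i/N,\xi)$. Write $h^{(N)}$ for the resulting safe version of (1), and $h$ for the ordinary CRN version.

COROLLARY 1. *Assume that $t\mapsto\sqrt{f(t,\cdot)}$ is differentiable in $L^2(\mu)$ at an interior point $\theta$. Let $L$ be bounded. As $\delta\to0$,*

$$E[(h^{(1)})^2]\le2E[h^2]+o(1).$$

*If $L(X(t,\xi))$ has a mean square derivative $\dot L$ at $\theta$, then*

$$\limsup_{\delta\to0}E[(h^{(N)})^2]\le\Big(\frac32+\frac1{2N}\Big)E[\dot L^2].$$

PROOF. In the second case $\Sigma=4\delta^2E[\dot L^2]/N+o(\delta^2)$. Both statements thus follow from (4) once we show that $\alpha=o(\delta^2)$.

Let $r$ be the derivative of $\sqrt f$ at $\theta$. It vanishes almost everywhere on $\{f(\theta,\cdot)=0\}$, because $\sqrt f\ge0$ on both sides of $\theta$. Put $\Delta=\max_i|\sqrt{p_i}-\sqrt{f(\theta,\cdot)}|$. On $B$, some $i$ satisfies $|\sqrt{p_i}-\sqrt{p_0}|\ge\eta\sqrt{p_0}/3$. Hence $f(\theta,\cdot)$ and all the $p_i$ are at most $C\Delta^2$ on $B$. It follows that $P_\theta(B)\to0$, and then that

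$$\alpha\le C'\delta^2\int_Br^2\,d\mu+o(\delta^2)=o(\delta^2).\qquad∎$$

If $t\mapsto\sqrt{f(t,\cdot)}$ is Lipschitz in $L^2(\mu)$, the same argument gives $\alpha=O(\delta^2)$ uniformly in $\theta$. The exponent $\gamma$ in Lemma 1 is then preserved.

We next show that $3/2$ cannot be improved.

THEOREM 3. *Let $P_t$ have distribution function $F(t,x)$ and Lebesgue density $f(t,x)$ on the real line. Assume that $t\mapsto f(t,\cdot)$ is differentiable in $L^1$ at $\theta$. For any safe pairs $X\sim P_{\theta-\delta}$, $Y\sim P_{\theta+\delta}$,*

$$\liminf_{\delta\to0}\frac{E[(Y-X)^2]}{4\delta^2}\ge\frac32\int_{f>0}\frac{F'_\theta(\theta,x)^2}{f(\theta,x)}\,dx. \tag{5}$$

PROOF. The function

$$\beta(u)=\sum_{m\ge1}\frac{\cos2\pi mu}{\pi^2m^2}$$

equals $u^2-|u|+\frac16$ on $[-1,1]$ and never exceeds $\frac16$. Therefore $\beta(u)\le u^2-|u|+\frac16$ for all real $u$.

Put $D=Y-X$. We may pass to a sequence of $\delta$ that attains the lower limit, and assume that this limit is finite. Then $D\to0$ in probability.

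Fix a compact interval $I$ with $P_\theta(I)>0$ and a constant $c>0$. Put $s=2c\delta$ and $A=\{X\in I,\ Y\in I\}$. Apply (2) to $1_I(x)\cos(2\pi mx/s)$ and to $1_I(x)\sin(2\pi mx/s)$, and add the two inequalities. The means of these functions tend to zero uniformly in $m\ge1$, by the Riemann–Lebesgue lemma and the $L^1$ continuity of $f$. Summing over $m$ with weights $1/(\pi m)^2$ gives

$$E[1_A\,\beta(D/s)]\ge-o(1).$$

Let $D_I$ be the projection of $Y$ onto $I$ minus that of $X$. On $A$ we have $D_I=D$. Outside $A$, $D_I\ne0$ only if $X$ lies within $|D|$ of an endpoint of $I$, which has probability $o(1)$. Since $u^2-|u|\ge-\frac14$, we obtain

$$\frac{E[D_I^2]}{s^2}-\frac{E|D_I|}{s}+\frac{P_\theta(I)}6\ge-o(1).$$

Now $E[D_I]=-2\delta M_I+o(\delta)$, where $M_I=\int_IF'_\theta(\theta,x)\,dx$. Hence

$$\liminf\frac{E[D_I^2]}{4\delta^2}\ge\sup_{c>0}\Big(c|M_I|-\frac{c^2P_\theta(I)}6\Big)=\frac32\,\frac{M_I^2}{P_\theta(I)} .$$

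For intervals with disjoint interiors, $\sum_ID_I^2\le D^2$. Sum over the dyadic intervals of length $2^{-j}$ in $[-j,j]$, and let $j\to\infty$. Lebesgue's differentiation theorem and Fatou's lemma give (5). ∎

For a positive, continuously differentiable density on $[0,1]$ and $L(x)=x$, the integral in (5) is $E[\dot L^2]$ for the inversion method. Corollary 1 and Theorem 3 therefore match. For independent, identically distributed variables, the underlying inequality $E[D^2]\ge\frac32(E|D|)^2$ is classical [Plackett (1947)].

Some regularity is necessary. Let $P_\theta$ be uniform on $[\theta,\theta+1]$ and let $\delta<1/2$. By Lemma 2(b), the event $\{X<\theta+\delta\}$ is independent of $Y$ in any safe pair. Thus $E[(Y-X)^2]\ge2\delta/3$, whereas inversion gives $4\delta^2$.

**4. Safe simulators.** The pairs of Section 3 depend on both parameter values. We now construct single programs $X(\theta,\xi)$ for which any two runs with the same $\xi$ are safe. Both constructions work on short intervals of $\Theta$, which are then joined along a random grid. The marginals are exact for every grid, so covariances can be averaged over the grid.

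*4.1. Rejection method.* The assumption below is the Lipschitz condition that Dai (2015) uses for rejection. The sample space is arbitrary, and the support may depend on $\theta$.

THEOREM 4. *Assume that*

*(H). $|f(s,x)-f(t,x)|\le K(x)|s-t|$ for all $s,t,x$, where $0<\kappa=\int K\,d\mu<\infty$.*

*Then there is a safe simulator with*

$$\Pr[X(s,\xi)\ne X(t,\xi)]\le4\kappa|s-t| .$$

*For every bounded measurable $L$, it gives the KW algorithm the rate $n^{-2/5}$.*

PROOF. Cut $\Theta$ by a uniformly shifted grid of mesh $1/(2\kappa)$, and use independent random numbers in different cells. Two parameters in different cells give covariance zero. The grid separates $s$ from $t$ with probability at most $2\kappa|s-t|$.

In one cell, let $\underline f$ and $\overline f$ be the infimum and supremum of $f(\theta,\cdot)$. Let $\nu$ be the measure $\mu(dx)\,dz$ on the band $\{(x,z):\underline f(x)<z\le\overline f(x)\}$. Its mass $b$ is at most $1/2$, and we may assume $b>0$. A point $(x,z)$ of the band is *accepted* at $\theta$ if $z\le f(\theta,x)$. The set $A_\theta$ of accepted points has mass $a=1-\int\underline f\,d\mu\le b$, which does not depend on $\theta$.

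Independently draw $W$ from the density $\underline f/(1-a)$, and $y,y'$ from $\nu/b$. To output a band point means to output its first coordinate. Choose one of the following rules at random, and use it throughout the cell.

1. With probability $b(1-\frac{3b-a}2)$: output $y$ if it is accepted, and $W$ otherwise.
2. With probability $b^2/2$: output the first accepted point among $y,y'$, and $W$ if there is none.
3. With probability $b^2/2$: output $W$ if $y$ is rejected. Otherwise output $y'$ if it is accepted, and $y$ if it is not.
4. With the remaining probability: output $W$.

The first three probabilities are nonnegative and sum to at most $b+b^2<1$. On $A_\theta$, these rules contribute the $\nu$-densities $1-\frac{3b-a}2$, $\frac{2b-a}2$ and $\frac b2$, whose sum is $1$. So $W$ is output with probability $1-a$, and the output has density $(f-\underline f)+\underline f=f$.

The outputs at $s$ and $t$ differ only if a point used by the rule lies in $A_s\triangle A_t$. This has probability at most $(1+2b)\,\nu(A_s\triangle A_t)\le2\kappa|s-t|$.

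It remains to prove safety within a cell. Put $O=A_s\cap A_t$. Consider the event that one run outputs $y$ and the other outputs $y'$. Denote the band points output at $s$ and $t$ by $(e,e')\in A_s\times A_t$. With respect to $\nu\otimes\nu$, rule 2 contributes the density

$$\tfrac12\big(1\{e\notin O\}+1\{e'\notin O\}\big).$$

Rule 3 contributes $\frac12$ when exactly one of $e,e'$ lies in $O$, and zero otherwise. The total is $1$ outside $O\times O$ and $0$ on $O\times O$.

The event that both runs output the same band point has $\nu$-density at least $1-\frac{3b-a}2+\frac b2\ge\frac12$ on $O$, from rules 1 and 2.

Subtract a constant from $L$ so that $E[L(W)]=0$. Then $E[L(X(s,\xi))]=\int_{A_s}L\,d\nu$, and similarly at $t$. Since $W$ is independent of the rule and of $y,y'$, product terms containing $L(W)$ once vanish, and those containing it twice are nonnegative. Therefore

$$Cov[L(X(s,\xi)),L(X(t,\xi))]\ge\frac12\int_OL^2\,d\nu-\Big(\int_OL\,d\nu\Big)^2\ge0,$$

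because $\nu(O)\le\frac12$. Lemma 1 applies with $\gamma=-1$. ∎

*4.2. Inversion method.* Jumps at the grid points would make the variance of $h$ of order $1/\delta$. To reach $n^{-1/2}$, we join the cells continuously and control the negative covariance that the joins may create.

THEOREM 5. *Assume that*

*(C). $f(\theta,x)$ is a Lebesgue density on $[0,1]^m$, is Lipschitz in $(\theta,x)$, and is bounded away from zero.*

*Then there is a safe simulator whose sample paths are Lipschitz in $\theta$ and which satisfies*

$$E\|X(s,\xi)-X(t,\xi)\|^2\le C|s-t|^2 .$$

*For every Lipschitz $L$, it gives the KW algorithm the rate $n^{-1/2}$.*

PROOF. Extend $f$ to all real $\theta$ by keeping it constant beyond the endpoints of $\Theta$. Let $G_\theta(x)$ be the vector of successive conditional distribution functions of $P_\theta$ [Rosenblatt (1952)]. It maps $P_\theta$ to the uniform distribution on the cube. Its $j$th coordinate is Lipschitz in $(\theta,x_1,\dots,x_j)$, with slope in $x_j$ bounded away from zero. By induction on $j$, $G_\theta^{-1}(u)$ is Lipschitz in $(\theta,u)$. Inversion means applying $G_\theta^{-1}$ to a uniform vector.

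Choose $\ell>0$ so that $f(s,\cdot)\le1.01f(t,\cdot)$ whenever $|s-t|\le\ell$. Write $v_s$ for the variance of $L$ under $P_s$.

We first construct a local simulator on $[\theta_0,\theta_0+\ell]$. With probability $0.9$, it outputs one draw from $P_{\theta_0}$, the same for all $\theta$. With probability $0.1$, it applies inversion to the density $10f(\theta,\cdot)-9f(\theta_0,\cdot)$. This density lies between $0.9$ and $1.1$ times $f(\theta_0,\cdot)$, and satisfies (C) uniformly in $\theta_0$. The marginals are thus correct, and the paths are uniformly Lipschitz. Center $L$ under $P_{\theta_0}$. By the Cauchy–Schwarz inequality, the covariance at $s,t$ is at least

$$(0.9-0.11-0.01^2)\,v_{\theta_0}\ge v_s/2. \tag{6}$$

We next join local simulators. Draw $R$ with density $12r(1-r)$ on $(0,\frac12)$. Put $\lambda=\ell(1-R)$ and $w=\ell R/50$, and draw $\sigma$ uniformly from $[0,\lambda]$. The intervals

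$$I_j=[\sigma+j\lambda,\ \sigma+(j+1)\lambda+w]$$

have length less than $\ell$. Only consecutive intervals overlap, and each overlap has length $w$. Give the intervals independent local simulators $X^j$.

Where only $I_j$ is present, output $X^j$. Across $I_j\cap I_{j+1}$, let $c$ increase linearly from $0$ to $1$, and output

$$G_\theta^{-1}\Big(H_c\big((1-c)G_\theta(X^j)+c\,G_\theta(X^{j+1})\big)\Big).$$

Here $H_c$ acts on each coordinate and is the distribution function of $(1-c)U+cU'$ for independent uniform $U,U'$. Given the grid, the output has distribution $P_\theta$ and is continuous in $\theta$.

The function $H_c(u)$ is $2$-Lipschitz in each of $c$ and $u$. So the speed of a path is at most $C$ outside the overlaps and at most $C/w$ inside them. A given $\theta$ lies in an overlap with conditional probability $w/\lambda$. Since $E[1/(w\lambda)]=300/\ell^2$, the mean square speed is bounded. This proves the stated inequality, and Lemma 1 applies with $\gamma=0$.

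To prove safety, let $u=|s-t|$ and condition on the grid. If no $I_j$ contains both parameters, the outputs are independent. This settles $u\ge\ell$, so assume $u<\ell$. Given $R$, there are two other cases.

* With probability $(\lambda-w-u)_+/\lambda$, both parameters lie in the same $I_j$ and outside the overlaps. Then (6) applies.
* With probability at most $(2w/\lambda)1\{u<\lambda+w\}$, they share an interval but the first case fails. Then the covariance is at least $-\sqrt{v_sv_t}\ge-2v_s$.

Put $q=1-u/\ell\in(0,1]$. Averaging over $R$, the covariance is at least

$$12v_s\int_0^{1/2}r\Big[\frac{(q-1.02r)_+}2-0.08\,r\,1\{0.98r<q\}\Big]dr .$$

Integrate the positive term only over $[0,q/2]$, and the negative term over $[0,q/0.98]$. This gives the lower bound $12v_sq^3(0.041-0.029)\ge0$. ∎

**5. General-purpose methods.** The simulators of Section 4 are designed for a given family. Inversion needs no such design: it accepts any distribution $P$ on the line and returns a variable $X_P$ from fixed random numbers. A version of rejection does the same, and satisfies

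$$\Pr[X_P\ne X_Q]\le2\,d_{TV}(P,Q),$$

where $d_{TV}$ is the total variation distance [Kleinberg and Tardos (2002); Angel and Spinka (2019)]. We show that no safe method has a comparable property.

THEOREM 6. *Suppose that variables $X_P\sim P$ are defined on one probability space for all $P$ with smooth positive densities on $[0,1]$, and that every pair $(X_P,X_Q)$ is safe. For every continuous $L$ and every $\eta>0$, there are $P,Q$ with*

$$d_{TV}(P,Q)\le\eta,\qquad Cov[L(X_P),L(X_Q)]\le\eta .$$

*Moreover, their distribution functions are uniformly within $\eta$ of the uniform distribution function.*

For $L(x)=x$, both variances are close to $1/12$. The correlation is therefore close to $0$, whereas inversion and rejection both give a correlation close to $1$. No regularity of the map $P\mapsto X_P$ is assumed.

We use the Hoeffding decomposition [see O'Donnell (2014), Chapter 8]. Let $z$ be uniform on $\{1,\dots,N\}^k$, and let $E_i$ average over $z_i$. Every function $g(z)$ is an orthogonal sum $\sum_Sg^S$, where $g^S$ depends only on $z_S$ and $E_ig^S=0$ for $i\in S$. Put

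$$D_Sg=\prod_{i\in S}(1-E_i)\,g=\sum_{T\supset S}g^T .$$

The next lemma is a form of the global hypercontractive inequality of Keevash et al. (2024). We include a proof by their replacement method. It uses the Gaussian inequality $E[W^4]\le9^d(E[W^2])^2$, valid for polynomials $W$ of degree at most $d$ in independent normal variables [O'Donnell (2014), Chapters 9 and 11].

LEMMA 3. *If $g^S=0$ for $|S|>d$, then*

$$E[g^4]\le432^d\sum_{|S|\le d}E\Big[E[(D_Sg)^2|z_S]^2\Big].$$

PROOF. Let $\chi(z_i)$ be the vector of values of an orthonormal basis of the mean zero functions of $z_i$. Write $g$ as a polynomial that is affine in each $\chi(z_i)$. If $a$ is constant, $b$ has mean zero and variance $\sigma^2$, and $\zeta$ is standard normal, then

$$E[(a+b)^4]\le a^4+8a^2\sigma^2+3E[b^4]\le E[(a+2\sigma\zeta)^4]+3E[b^4].$$

Apply this to each coordinate in turn, conditioning on the others. We get $E[g^4]\le\sum_{|S|\le d}3^{|S|}E[W_S^4]$, where $W_S$ is $D_Sg$ with each $\chi(z_i)$, $i\notin S$, replaced by twice an independent standard normal vector. Given $z_S$, $W_S$ is a Gaussian polynomial of degree at most $d$, with second moment at most $4^dE[(D_Sg)^2|z_S]$. The Gaussian inequality completes the proof. ∎

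PROOF OF THEOREM 6. Assume $|L|\le1$ and $\eta<1$. Put $\rho=1-\eta/4$, and choose $d$ with $\sup_{r>d}r\rho^r\le\eta/16$. We will take $k$ large and then $N$ large. Below, $o(1)$ refers to $N\to\infty$ with $d$ and $k$ fixed.

*Reduction to a finite family.* Divide $[0,1]$ into $k$ equal blocks, and each block into $N$ equal cells. For $z\in\{1,\dots,N\}^k$, let $P_z$ be uniform on the union, over $i$, of cell $z_i$ of block $i$. Its distribution function is within $1/k$ of the uniform one. The distance $d_{TV}(P_z,P_{z'})$ is the fraction of coordinates in which $z$ and $z'$ differ.

Approximate every $P_z$ in total variation by distributions with smooth positive densities, and record only the cells containing the outputs. The joint distributions of these finitely many labels have a convergent subsequence. The limit is a pairwise safe family of labels with the marginals prescribed by the $P_z$. Denote its underlying randomness by $\xi$.

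Let $u_i(z,\xi)$ indicate that the label for $z$ lies in block $i$. Thus $\sum_iu_i=1$ and $E_\xi[u_i(z,\xi)]=1/k$. Let $L_i$ be the value of $L$ at the midpoint of block $i$, and put

$$\phi(z)=\sum_iL_i\,(u_i(z,\xi)-1/k).$$

For large $k$, the step function with values $L_i$ is uniformly close to $L$. It therefore suffices to find $z,z'$ that differ in at most $\eta k/2$ coordinates and have $E_\xi[\phi(z)\phi(z')]\le\eta/2$. From now on $z$ is uniform and independent of $\xi$.

*Consequence of safety.* If $z_i'\ne z_i$, Lemma 2(b) shows that $u_i(z,\xi)$ and $u_i(z',\xi)$ are independent. Hence $e_i=E_iu_i-1/k$ satisfies $E[e_i^2]\le1/N$.

For $j\notin R$ we have $E[u_j|z_R,\xi]=1/k+E[e_j|z_R,\xi]$. Since the $u_j$ sum to one, every $i$ and every $R$ satisfy

$$E[u_i|z_R,\xi]\le\frac{|R|+1}k+\sum_jE\big[|e_j|\,\big|\,z_R,\xi\big]. \tag{7}$$

Thus, apart from a negligible error, knowing $\xi$ and a few coordinates of $z$ cannot make any block likely.

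*Components of low degree.* Fix $i$, decompose $u_i$ in $z$ for each $\xi$, and put $g_i=\sum_{|T|\le d}u_i^T$. For $|S|\le d$, let $w_S=E[(D_Sg_i)^2|z_S,\xi]$. The components indexed by $T\supset S$ remain orthogonal when $z_S$ is fixed. Expanding $D_S$ and using $0\le u_i\le1$, we get

$$w_S\le E[(D_Su_i)^2|z_S,\xi]\le2^d\sum_{R\subset S}E[u_i|z_R,\xi]\le4^d .$$

Together with (7), this gives

$$E[w_S^2]\le\frac{4^d(d+1)}kE[w_S]+o(1).$$

Also $\sum_SE[w_S]\le2^dE[u_i^2]=2^d/k$. By Lemma 3, $E[g_i^4]\le C_dk^{-2}+o(1)$. Hölder's inequality now gives

$$E[g_i^2]=E[u_ig_i]\le k^{-3/4}E[g_i^4]^{1/4}\le C_d'\,k^{-5/4}+o(1). \tag{8}$$

*Choice of the pair.* Obtain $z'$ from $z$ by resampling each coordinate independently with probability $1-\rho$. For any $\psi$,

$$E[\psi(z)\psi(z')]=\sum_S\rho^{|S|}E[(\psi^S)^2].$$

Since $u_i-1/k=e_i+\sum_{S\ni i}u_i^S$, the function $\phi$ is within $o(1)$ in $L^2$ of the function whose $S$ component is $\sum_{i\in S}L_iu_i^S$. By the Cauchy–Schwarz inequality, (8), and $\sum_iE[u_i^2]=1$,

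$$E[\phi(z)\phi(z')]\le\sum_S|S|\rho^{|S|}\sum_iE[(u_i^S)^2]+o(1)\le dC_d'\,k^{-1/4}+\frac\eta{16}+o(1).$$

This is at most $\eta/4$ when $k$, and then $N$, are large.

By Markov's inequality, $z$ and $z'$ differ in at most $\eta k/2$ coordinates with probability at least $1/2$. By safety, $E_\xi[\phi(z)\phi(z')]\ge0$ for every pair. Some such close pair therefore has $E_\xi[\phi(z)\phi(z')]\le\eta/2$. ∎

The obstruction applies to exact safety only. Any positive tolerance removes it.

THEOREM 7. *Let $\mu$ be $\sigma$-finite and let $r\ge1$ be an integer. One can define $X_P\sim P$ simultaneously for all $P\ll\mu$ so that*

$$\Pr[X_P\ne X_Q]\le2(r+1)\,d_{TV}(P,Q),$$

*and the correlation of $L(X_P)$ and $L(X_Q)$, whenever defined, is at least $-1/(5r)$.*

PROOF. Take a Poisson process of points $(x,z,t)$, $z,t>0$, with intensity $\mu(dx)\,dz\,dt$. Among the points with $z\le(dP/d\mu)(x)$, select the one with the smallest $t$, and output its $x$. This is the rejection method cited above.

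Put $\tau=d_{TV}(P,Q)$ and $M=P\wedge Q$. The two distributions select the same point with probability $(1-\tau)/(1+\tau)$. Conditioning on the first point accepted by either shows that the joint distribution of the outputs is

$$\frac{\mathrm{diag}(M)+(P-M)\otimes Q+P\otimes(Q-M)}{1+\tau},$$

where $\mathrm{diag}(M)$ is $M$ placed on the diagonal.

Let $0<\tau<1$, and center $L$ so that $\int L\,dM=0$. Denote its means under $P,Q$ by $A,B$, and its variances by $v_P,v_Q$. The covariance is

$$\frac{\int L^2\,dM+(1-\tau)AB}{1+\tau}.$$

The Cauchy–Schwarz inequality gives $v_P\ge A^2(1-\tau)/\tau$, and likewise for $Q$. So the correlation is at least $-\tau$.

Now run $r$ independent pilot copies of this procedure. Use the serial numbers of the $r$ selected points to choose one of countably many further independent copies, and return the output of that copy. The outputs for $P$ and $Q$ are independent unless all pilots select the same points. Their correlation is thus at least

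$$-\tau\Big(\frac{1-\tau}{1+\tau}\Big)^r\ge-\tau e^{-2r\tau}\ge-\frac1{5r}.$$

The cases $\tau=0,1$ are immediate. A union bound over the $r+1$ runs gives the first assertion. ∎

**6. Generalization and applications.** The guarantee of Theorem 1 extends to $\theta\in\mathbb R^d$, $d\ge2$. Let $U,U'$ be independent and uniform on the unit sphere, put $W=U-U'$, and use

$$\tilde h=\frac{d}{E\|W\|}\,\frac{W}{\|W\|}\,\frac{V(\theta+\delta U,\xi)-V(\theta+\delta U',\xi)}{\delta}.$$

By symmetry, the bias is $O(\delta^2)$ when $J$ has bounded third derivatives. The vector multiplying the quotient has constant length, so the proof of (3) shows that CRN never increases $E\|\tilde h\|^2$.

For mean square differentiable $V$, the limiting second moment is that of the usual spherical random direction estimator multiplied by $2/(E\|W\|)^2$. Apply $\sqrt{1-t}\ge1-t/2-t^2/2$ to $t=U\cdot U'$, which has mean zero and variance $1/d$. The factor is then at most $(1-1/(2d))^{-2}$, so the guarantee is almost free in high dimension.

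Theorem 4 also extends to vector parameters. Assume (H) in the maximum norm and use a grid of cubes. The same proof gives a safe simulator with disagreement probability at most $4\kappa\|s-t\|_1$.

EXAMPLE 1. *A queue without monotonicity.* Let $X$ collect the interarrival and service times of the first $m$ customers of a queue. The discipline may involve priorities, blocking or state dependent routing, so that $L$ need not be monotone or continuous.

Suppose that the service times are independent with density $\theta g_1+(1-\theta)g_2$, $0\le\theta\le1$, and independent of the arrivals, whose distribution is fixed. The density of $X$ is a polynomial in $\theta$ with integrable coefficients, so (H) holds. Theorem 4 gives one input generator with variance $O(1/\delta)$ for every bounded performance measure. It is at least as good as independent sampling for every pair of parameters and every discipline.

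If the service times are instead exponential with mean $\theta$ in a compact subset of $(0,\infty)$, then $\sqrt f$ is Lipschitz in $L^2$. Theorem 2, applied to inversion, gives safe finite differences with bounded variance for every bounded Lipschitz $L$.

**7. Summary.** Table I collects the results, under the assumptions of the corresponding theorems.

Table I. Safety and rates of convergence for the KW algorithm

| Method | Information used | Safe | Rate |
|---|---|---|---|
| Independent sampling | one distribution | yes | $n^{-1/3}$ |
| Ordinary rejection | one distribution | no | $n^{-2/5}$ |
| Ordinary smooth inversion | one distribution | no | $n^{-1/2}$ |
| Random nodes (Theorem 1) | a black-box simulator | yes | that of the simulator |
| Safe pair (Theorem 2) | a simulator and its densities | yes | that of the simulator |
| Safe rejection (Theorem 4) | the family | yes | $n^{-2/5}$ |
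| Safe inversion (Theorem 5) | the family | yes | $n^{-1/2}$ |

Monotonicity of $L$ can thus be replaced by knowledge of the distributions to be compared. Theorem 6 shows that some such knowledge is necessary when both the marginals and the guarantee must be exact.

Every method in the table evaluates $L$ twice per difference. Those of Sections 3 and 4 spend additional work on generating the inputs, so they are most useful when evaluating $L$ dominates the cost. The constant $3/2$ is sharp for pairs. The best constant for a single simulator that is safe on all of $\Theta$ remains open.
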